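# A short proof of CD-regularity in semi-infinite programming under the Reduction Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract** Stein and Tezel used NCP functions to write the Karush-Kuhn-Tucker conditions of a generalized semi-infinite program with twice continuously differentiable data as a semismooth equation. They proved that the equation is CD-regular at a solution which satisfies the Reduction Ansatz in the lower level and the Robinson condition in the upper level. We give a short, self-contained proof of this theorem. It rests on one sign rule for null vectors of the generalized Jacobian, does not distinguish cases according to strict complementarity, and works for every convex NCP function. A few more lines show that lower level strict complementarity may be dropped if the lower level second order condition is imposed in its strong form and the upper level condition is formed with all active lower level constraints.

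**Keywords** Generalized semi-infinite optimization · Semismooth Newton method · Convex NCP function · CD-regularity · Reduction Ansatz

**AMS subject classifications** 90C34 · 90C33 · 49M15

## 1 Introduction

We consider the generalized semi-infinite program

$$GSIP:\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,y)\le 0\ \text{ for all } y\in Y(x),$$

where

$$Y(x)=\{y\in\mathbb R^m\mid v_j(x,y)\le 0,\ j\in Q\},\qquad Q=\{1,\dots,q\}.$$

Throughout, $f$, $g$ and the $v_j$ are real-valued functions of class $C^2$. Standard semi-infinite programs are the special case in which the $v_j$ do not depend on $x$.

Qi, Wu and Zhou [10] proposed solving standard semi-infinite programs by applying a semismooth Newton method to the Karush-Kuhn-Tucker (KKT) conditions of both levels. Stein and Tezel [11] carried this over to *GSIP*. Their main result [11, Theorem 4.2] says that, for the Fischer-Burmeister and min functions, the resulting system is CD-regular under the Reduction Ansatz and the Robinson condition. Strict complementarity is not required in the upper level. In the sequel [12] they also treat its failure in the lower level.

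The proof in [11] assembles the generalized Jacobian from explicit subdifferentials and passes to a Schur complement. It identifies this complement by differentiating the implicit functions of the local reduction. It then concludes with an inertia theorem if upper level strict complementarity holds, and with a theorem of Qi and Jiang [8] on finite programs if it fails. The details are given for two lower level points and, in the degenerate case, for one pattern of degeneracy. Closely related is the work of Dai and Zhang [2] on constrained minimax problems. They also allow upper level degeneracy over a nondegenerate lower level, and they work with Kojima's mapping and Schur complements.

The aim of this article is to prove the theorem of Stein and Tezel directly. Along a null vector of a generalized Jacobian, each linearized complementarity pair moves on a line that misses the open positive quadrant. This follows from convexity of the NCP function alone. It gives the same sign rule in both levels, and one scalar product then shows that the null vector vanishes. We need no subdifferential formulas, implicit functions, determinant or inertia theorems, or regularity results for finite programs. Any number of lower level points and all patterns of upper level degeneracy are covered at once.

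Testing a null vector against a second order condition is the classical technique for finite KKT systems, where the signs are read off from derivative formulas for particular NCP functions; see [3, 8]. It is also used in [2, Lemma 3.1], after a Schur complement has been formed. Our elimination of the lower level variables is the counterpart, for a single vector, of the Schur complements in [2, 11]. What we add is the observation that the sign rule, applied to the two-level system itself, makes the rest of that apparatus unnecessary.

Section 2 recalls the semismooth Newton method, and Sect. 3 sets up the system and the lower level conditions. The main proof is in Sect. 4, followed by its extension to degenerate lower levels. Section 5 gives two examples and Sect. 6 some final remarks. The two short lemmas used in Sect. 4 are proved in the appendix.

## 2 Preliminaries on the semismooth Newton method

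Let $F:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz. Its generalized Jacobian $\partial F(\bar z)$ is the convex hull of all limits of Jacobians $DF(z^k)$, taken along differentiability points $z^k\to\bar z$ [1]. In particular, if a component of $F$ is $C^1$, then the corresponding row of every $W\in\partial F(\bar z)$ is its ordinary derivative. The function $F$ is *CD-regular* at $\bar z$ if no $W\in\partial F(\bar z)$ is singular.

We call $F$ *semismooth* at $\bar z$ if it is directionally differentiable there and $Wd-F'(\bar z;d)=o(\|d\|)$ for $W\in\partial F(\bar z+d)$ as $d\to0$. It is *strongly semismooth* if the remainder is $O(\|d\|^2)$. The semismooth Newton iteration is

$$z^{k+1}=z^k-(W^k)^{-1}F(z^k),\qquad W^k\in\partial F(z^k). \tag{1}$$

The following result explains the interest in CD-regularity. We use it only in Corollary 4.6.

**Theorem 2.1** ([9]) *Let $F$ be semismooth and CD-regular at a zero $\bar z$. For every $z^0$ sufficiently close to $\bar z$, the iteration (1) is well defined and converges q-superlinearly to $\bar z$. The rate is q-quadratic if $F$ is strongly semismooth at $\bar z$.*

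## 3 Semismooth optimality conditions for *GSIP*

### 3.1 The system of equations

The lower level problem at $x$ is to maximize $g(x,\cdot)$ over $Y(x)$. Its Lagrangian is

$$\mathcal L(x,y,\gamma)=g(x,y)-\sum_{j\in Q}\gamma_jv_j(x,y).$$

We write $D$ for Jacobians, $\nabla$ for their transposes, and $\nabla^2_{yx}=D_x\nabla_y$.

An *NCP function* is a function $\psi:\mathbb R^2\to\mathbb R$ whose zero set is $\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}$. The two choices in [11] are

$$\psi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b,\qquad \psi_{min}(a,b)=-\min\{a,b\}.$$

Both are convex. For general properties of convex NCP functions see [7].

Fix a convex NCP function $\psi$ and a set $P=\{1,\dots,p\}$. The unknown $z$ consists of $x\in\mathbb R^n$, $\mu\in\mathbb R^p$ and the pairs $(y^i,\gamma^i)\in\mathbb R^m\times\mathbb R^q$, $i\in P$. Up to the order of rows and variables, the function in [11, Eq. (12)] is

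$$T(z)=\begin{pmatrix}
\nabla f(x)+\sum_{i\in P}\mu_i\nabla_x\mathcal L(x,y^i,\gamma^i)\\[2pt]
\big(\psi(\mu_i,-g(x,y^i))\big)_{i\in P}\\[2pt]
\big(\nabla_y\mathcal L(x,y^i,\gamma^i)\big)_{i\in P}\\[2pt]
\big(\psi(\gamma^i_j,-v_j(x,y^i))\big)_{i\in P,\,j\in Q}
\end{pmatrix}. \tag{2}$$

It is a locally Lipschitz map of $\mathbb R^N$ into itself, with $N=n+(m+q+1)p$. In [11] the lower level problems are assumed convex, so that their KKT points are global maximizers. This matters for the interpretation of the zeros of $T$, but it is not needed for the results below.

### 3.2 The Reduction Ansatz

Let $\bar z$ be a zero of $T$. Derivatives of $\mathcal L$ at $(\bar x,\bar y^i,\bar\gamma^i)$ are written $\nabla_x\mathcal L_i$, $\nabla^2_y\mathcal L_i$, and so on. Derivatives of $v_j$ at $(\bar x,\bar y^i)$ are written $D_xv^i_j$ and $D_yv^i_j$. Put

$$Q^i_0=\{j\in Q\mid v_j(\bar x,\bar y^i)=0\},\qquad Q^i_+=\{j\in Q\mid \bar\gamma^i_j>0\}\subset Q^i_0 .$$

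The subscript $0$ collects the indices $j\in Q_0^i$. For example, $D_yv^i_0$ is the matrix with rows $D_yv^i_j$, $j\in Q^i_0$.

The *Reduction Ansatz* holds at $\bar z$ if the following conditions are met for each $i\in P$.

**(Q-I)** The rows of $D_yv^i_0$ are linearly independent.

**(Q-II)** $Q^i_+=Q^i_0$.

**(Q-III)** $\nabla^2_y\mathcal L_i$ is negative definite on $\{\eta\mid D_yv^i_0\,\eta=0\}$.

The conditions are imposed at every point $\bar y^i$ occurring in $\bar z$, which is also how they are used in the proof in [11]. Define

$$K_i=\begin{pmatrix}\nabla^2_y\mathcal L_i&-\nabla_yv^i_0\\-D_yv^i_0&0\end{pmatrix},\qquad
B_i=\begin{pmatrix}\nabla^2_{yx}\mathcal L_i\\-D_xv^i_0\end{pmatrix}.$$

Under (Q-I) and (Q-III) the symmetric matrix $K_i$ is nonsingular by Lemma A.2, and we set

$$H_i=\nabla^2_x\mathcal L_i-B_i^TK_i^{-1}B_i,\qquad H=\nabla^2f(\bar x)+\sum_{i\in P}\bar\mu_iH_i. \tag{3}$$

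These are the formulas by which the upper level second order condition is stated in [11, Sect. 4]. Under the Reduction Ansatz, $H$ is the Hessian of the Lagrangian of the locally reduced problem [5]. We use nothing about $H$ beyond (3).

## 4 Convergence of the semismooth Newton method

The upper level index sets at $\bar z$ are

$$P_0=\{i\in P\mid g(\bar x,\bar y^i)=0\},\qquad P_+=\{i\in P\mid\bar\mu_i>0\}\subset P_0 .$$

The *Robinson condition* consists of two requirements.

**(GSIP-I)** The vectors $\nabla_x\mathcal L_i$, $i\in P_0$, are linearly independent.

**(GSIP-II)** $H$ is positive definite on $\{\xi\mid D_x\mathcal L_i\,\xi=0,\ i\in P_+\}$.

**Assumption 4.1** Conditions (Q-I)–(Q-III), for all $i\in P$, and conditions (GSIP-I), (GSIP-II) hold at $\bar z$.

For $\psi=\psi_{FB}$ and $\psi=\psi_{min}$ the next statement is [11, Theorem 4.2].

**Theorem 4.2** *Let $\psi$ be a convex NCP function, and let $\bar z$ be a zero of $T$ which satisfies Assumption 4.1. Then $T$ is CD-regular at $\bar z$.*

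*Proof* Let $W\in\partial T(\bar z)$ and $Wd=0$. Denote the blocks of $d$ by $\dot x,\dot\mu,\dot y^i,\dot\gamma^i$. Let $\dot g_i$ and $\dot v^i_j$ be the derivatives of $g$ and $v_j$ at $(\bar x,\bar y^i)$ in the direction $(\dot x,\dot y^i)$. Lemma A.1, applied to the rows containing $\psi$, gives

$$\dot g_i=0\ \ (i\in P_+),\qquad \dot\mu_i=0\ \ (i\notin P_0),\qquad \dot\mu_i\dot g_i\ge0\ \ (i\in P), \tag{4}$$

$$\dot v^i_j=0\ \ (j\in Q^i_+),\qquad \dot\gamma^i_j=0\ \ (j\notin Q^i_0),\qquad \dot\gamma^i_j\dot v^i_j\ge0\ \ (j\in Q). \tag{5}$$

Since $D_y\mathcal L_i=0$, and $\bar\gamma^i_j\dot v^i_j=0$ by (5), we have

$$\dot g_i=D_x\mathcal L_i\,\dot x+D_y\mathcal L_i\,\dot y^i+\sum_{j\in Q}\bar\gamma^i_j\dot v^i_j=D_x\mathcal L_i\,\dot x. \tag{6}$$

Put $u_i=(\dot y^i,\dot\gamma^i_0)$; the remaining entries of $\dot\gamma^i$ vanish by (5). The first block row of $Wd=0$ reads

$$\nabla^2f(\bar x)\dot x+\sum_{i\in P}\bar\mu_i\big(\nabla^2_x\mathcal L_i\,\dot x+B_i^Tu_i\big)+\sum_{i\in P_0}\dot\mu_i\nabla_x\mathcal L_i=0. \tag{7}$$

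The third block row, together with the definition of $\dot v^i_0$, reads

$$B_i\dot x+K_iu_i=\begin{pmatrix}0\\-\dot v^i_0\end{pmatrix},\qquad i\in P. \tag{8}$$

By (Q-II) and (5) the right-hand side of (8) is zero. So $u_i=-K_i^{-1}B_i\dot x$, and (7) becomes

$$H\dot x+\sum_{i\in P_0}\dot\mu_i\nabla_x\mathcal L_i=0. \tag{9}$$

Take the scalar product with $\dot x$. By (6) and (4),

$$\dot x^TH\dot x=-\sum_{i\in P_0}\dot\mu_i\dot g_i\le0\qquad\text{and}\qquad D_x\mathcal L_i\,\dot x=0\ \ (i\in P_+).$$

Hence $\dot x=0$ by (GSIP-II). Then all $u_i$ vanish, and (9), (GSIP-I) and (4) give $\dot\mu=0$. Thus $d=0$. □

**Remark 4.3** The proof is complete once Lemmas A.1 and A.2 are established, and neither of them relies on a result from the cited literature.

Condition (Q-II) served only to make the right-hand side of (8) vanish. Without it, this term contributes with a favourable sign, provided that (Q-III) is taken in its strong form:

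**(Q-III\*)** $\nabla^2_y\mathcal L_i$ is negative definite on $\{\eta\mid D_yv^i_j\,\eta=0,\ j\in Q^i_+\}$.

This implies (Q-III), so under (Q-I) the matrix $H$ is still defined by (3), using all indices in $Q^i_0$.

**Theorem 4.4** *Let $\psi$ be a convex NCP function and $\bar z$ a zero of $T$. Suppose that (Q-I) and (Q-III\*) hold for all $i\in P$, and that (GSIP-I) and (GSIP-II) hold with $H$ from (3). Then $T$ is CD-regular at $\bar z$.*

*Proof* Let $W\in\partial T(\bar z)$ and $Wd=0$. Relations (4)–(8) hold as before. Denote the right-hand side of (8) by $r_i$ and put $(\eta_i,\delta_i)=K_i^{-1}r_i$, so that

$$\nabla^2_y\mathcal L_i\,\eta_i=\nabla_yv^i_0\,\delta_i,\qquad D_yv^i_0\,\eta_i=\dot v^i_0 .$$

It follows that $r_i^TK_i^{-1}r_i=-\eta_i^T\nabla^2_y\mathcal L_i\,\eta_i$. By (5), $\eta_i$ lies in the subspace in (Q-III\*). Using (8) and the symmetry of $K_i$, we obtain

$$\begin{aligned}
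\dot x^T\big(\nabla^2_x\mathcal L_i\,\dot x+B_i^Tu_i\big)-\dot x^TH_i\dot x
&=(B_i\dot x)^T(u_i+K_i^{-1}B_i\dot x)\\
&=(r_i-K_iu_i)^TK_i^{-1}r_i\\
&=-\eta_i^T\nabla^2_y\mathcal L_i\,\eta_i+(\dot\gamma^i_0)^T\dot v^i_0 .
\end{aligned} \tag{10}$$

Both terms in the last line are nonnegative, by (Q-III\*) and (5). Since $\bar\mu\ge0$, the scalar product of (7) with $\dot x$ gives

$$\dot x^TH\dot x\le-\sum_{i\in P_0}\dot\mu_i\dot g_i\le0,$$

and $\dot x=0$ follows as before. The left-hand side of (10) now vanishes for every $i\in P$, so $\eta_i=0$ by (Q-III\*). Hence $\dot v^i_0=0$, and $u_i=0$ by (8). Finally, (7), (GSIP-I) and (4) give $\dot\mu=0$. □

**Remark 4.5** The first convergence analysis of this method without strict complementarity in either level that we know of is [12]. Theorem 4.4 is included to show how little the present argument changes in that setting. We do not compare its hypotheses with those of [12], and we claim no priority over that paper.

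**Corollary 4.6** *Under the hypotheses of Theorem 4.2 or Theorem 4.4, the iteration (1) for $T$ converges locally q-superlinearly to $\bar z$. The rate is q-quadratic if, in addition, $\psi\in\{\psi_{FB},\psi_{min}\}$ and the second derivatives of $f$, $g$ and the $v_j$ are locally Lipschitz.*

*Proof* Convex functions and $C^1$ functions are semismooth. The functions $\psi_{FB}$, $\psi_{min}$ and all functions with a locally Lipschitz derivative are strongly semismooth. Both properties are preserved by composition and may be checked componentwise; see [6] and [4, Sect. 7.4]. So $T$ is semismooth, and it is strongly semismooth under the additional hypotheses. Now apply Theorem 2.1. □

## 5 Examples

At the end of [11, Sect. 4] the quadratic rate is stated for $C^2$ data. Our first example shows why Corollary 4.6 asks for more smoothness. This point does not affect the CD-regularity theorem of [11].

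**Example 5.1** Let $n=2$, $m=q=p=1$ and

$$f(x)=\tfrac12x_1^2+\tfrac25|x_1|^{5/2}+x_2,\qquad g(x,y)=-x_2-y^2,\qquad v_1(x,y)=y^2-1 .$$

These functions are $C^2$, and

$$T(z)=\big(x_1+x_1|x_1|^{1/2},\ \ 1-\mu,\ \ \psi(\mu,x_2+y^2),\ \ -2(1+\gamma)y,\ \ \psi(\gamma,1-y^2)\big)^T .$$

At the zero $\bar x=0$, $\bar\mu=1$, $\bar y=\bar\gamma=0$ we have $Q^1_0=\emptyset$, $K_1=-2$, $\nabla_x\mathcal L_1=(0,-1)^T$ and $H=\operatorname{diag}(1,0)$. So Assumption 4.1 holds. If $z^0$ differs from $\bar z$ only in $x_1$, then (1) changes only this coordinate, according to

$$x_1^{k+1}=\frac{x_1^k\,|x_1^k|^{1/2}}{2+3|x_1^k|^{1/2}} .$$

For $x_1^0\ne0$ the order of convergence is exactly $3/2$.

**Example 5.2** Problems 2 and 3 of [11, Example 5.5] violate lower level strict complementarity and were treated there numerically. Both have

$$g(x,y)=-\tfrac12(y_1-x_1)^2-(y_2-x_2)^2-x_3,\qquad v(y)=(-y_1-y_2,\ -y_2,\ y_1^2+y_2^2-1)^T .$$

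Take $p=1$ and $\bar x=0$, $\bar y=0$, $\bar\gamma=0$. Then $Q^1_0=\{1,2\}$, $Q^1_+=\emptyset$, $\nabla^2_y\mathcal L_1=\operatorname{diag}(-1,-2)$ and $\nabla_x\mathcal L_1=(0,0,-1)^T$. Since $D_yv^1_0$ is square and nonsingular, the upper left block of $K_1^{-1}$ vanishes. With $D_xv^1_0=0$ this gives $H_1=\operatorname{diag}(-1,-2,0)$.

For $f(x)=x_1^2+3x_2^2+x_3$ we have $\bar\mu=1$ and $H=\operatorname{diag}(1,4,0)$, which is positive definite on $\{\xi\mid\xi_3=0\}$. For $f(x)=\|x\|^2$ we have $\bar\mu=0$ and $H=2I$. Theorem 4.4 therefore applies to both problems, and with $\psi_{FB}$ or $\psi_{min}$ the iteration (1) converges locally q-quadratically.

## 6 Final remarks

Beyond local Lipschitz continuity and the form of its zero set, the NCP function enters the proofs of Theorems 4.2 and 4.4 only through (4) and (5). The theorems therefore extend to any locally Lipschitz NCP function which obeys these sign rules. All results here are local statements about the equation $T(z)=0$. They do not address the choice of $p$ or the question whether a computed zero yields a feasible point of *GSIP*.

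## Appendix A

### A.1 NCP functions

**Lemma A.1** *Let $\psi$ be a convex NCP function and let $c=(a,b):\mathbb R^N\to\mathbb R^2$ be $C^1$. Let $\psi\circ c$ be a component of a locally Lipschitz map $F$ with $F(\bar z)=0$. Suppose that $W\in\partial F(\bar z)$ and $Wd=0$, and put $(\bar a,\bar b)=c(\bar z)$ and $(\dot a,\dot b)=Dc(\bar z)d$. Then*

$$\dot b=0\ \text{ if }\ \bar a>0,\qquad \dot a=0\ \text{ if }\ \bar b>0,\qquad\text{and always}\quad\dot a\dot b\le0 .$$

*Proof* Fix $t\in\mathbb R$. As $\psi$ is convex, and hence locally Lipschitz, at each differentiability point $z$ of $F$ we have

$$D(\psi\circ c)(z)\,td=\psi'\big(c(z);\,tDc(z)d\big)\le\psi\big(c(z)+tDc(z)d\big)-\psi(c(z)).$$

The right-hand side is continuous in $z$. Passing to limits $z\to\bar z$ and then to convex combinations, and using $Wd=0$, we get

$$0\le\psi(\bar a+t\dot a,\ \bar b+t\dot b)\qquad\text{for all } t\in\mathbb R .$$

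On the other hand, for $r,s>0$ the value $\psi(r,s)$ is nonzero and at most $\frac12\psi(2r,0)+\frac12\psi(0,2s)=0$. So $\bar a+t\dot a$ and $\bar b+t\dot b$ are never both positive.

If $\bar a>0$, then $\bar b=0$, and small $t$ of either sign force $\dot b=0$. The same holds with $a$ and $b$ interchanged. If $\bar a=\bar b=0$, then $t=\pm1$ give $\dot a\dot b\le0$. □

### A.2 Block matrices

The following fact is standard. We include its proof to keep the argument self-contained.

**Lemma A.2** *Under (Q-I) and (Q-III) the matrix $K_i$ is nonsingular.*

*Proof* If $K_i(\eta,\delta)=0$, then $D_yv^i_0\,\eta=0$ and $\nabla^2_y\mathcal L_i\,\eta=\nabla_yv^i_0\,\delta$. Hence $\eta^T\nabla^2_y\mathcal L_i\,\eta=0$. Now (Q-III) gives $\eta=0$, and then (Q-I) gives $\delta=0$. □
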